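# The price of volatility feedback for inference on principal eigenvectors in high-dimensional elliptical factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional tests for principal eigendirections are derived for independent observations, but they are applied to returns whose conditional shape matrix responds to the past. We determine what this feedback costs when the leading eigenvector stays exactly constant. In dimension $d$ with spike strength $\lambda$, it destroys $n_*=d\log d/\lambda^2$ observations, with sharp constant. If $n/n_*\to\gamma>1$, the minimax variance for a relative loading is that of $n-n_*$ independent observations. If $\gamma<1$, the minimax error is $d^{-\gamma/2+o(1)}$, so root-$n$ inference is impossible. For testing equality of two leading eigendirections, the minimax separation in squared sine is of order $\sqrt d/(n\lambda)+\exp\{-\Theta(n\lambda^2/d)\}$. In particular, when $n\asymp d$ and the spike is fixed, a rotation through a fixed angle can be hidden from every valid test. The lower bounds hold for conditionally Gaussian data with arbitrarily weak feedback. The matching procedures use time-ordered products of spatial signs and need no condition on the radial variables.

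## 1 Introduction

### 1.1 Background and motivation

After a break in a large factor model, one wants to know whether the leading component has changed direction or only strength. Fan, Li, Xia and Zheng (2024) gave two-sample tests that separate these possibilities. Xu, Wen and Feng (2026) obtained such tests for elliptical factor models with heavy tails. Both papers assume independent and identically distributed (i.i.d.) observations, and both apply their tests to daily stock returns. The conditional covariance of returns depends on past returns, as in multivariate GARCH models (Engle and Kroner, 1995). We call this dependence *feedback*.

Xu, Wen and Feng name temporal dependence as their first open problem. Among the obstacles they list is the estimation error that accumulates over the nonspiked directions. For i.i.d. data this error is well understood. Sample eigenvectors become informative at $n=d/\lambda^2$ (Baik, Ben Arous and Péché, 2005; Paul, 2007). Their bias can be removed by sample splitting (Koltchinskii and Lounici, 2016; Koltchinskii, Löffler and Nickl, 2020). Calibrated eigenvector tests exist for bounded spikes and $n\asymp d$ (Bao et al., 2022), also under elliptical laws (Wang, Yang and Han, 2026).

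Under feedback the eigenvector scores remain martingale differences, so one might expect this theory to survive with a modified centering. We show that it does not. There is a second threshold, larger than the first by the factor $\log d$, below which no correction restores the usual rates.

The closest lower bounds that we know concern regression with adaptively chosen covariates (Lin et al., 2023). Predictable weights were used to remove the bias in that setting by Deshpande et al. (2018). Our estimator uses the recursion of Oja (1982), and its second-moment analysis follows the approach of Jain et al. (2016); see Kumar and Sarkar (2023) for Markovian data. The scale $d\log d$ is familiar as the time an online algorithm needs to leave a random start (Ben Arous, Gheissari and Jagannath, 2021). Here it limits all procedures, even when a consistent initial estimate is supplied.

### 1.2 Our contributions

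(i) **The exact cost of feedback.** We construct conditionally Gaussian processes with a constant leading eigenvector that imitate, in total variation, independent data with a different or changing eigenvector. The imitation lasts just as long as a time-ordered estimator needs to defeat it. This yields the effective sample size $n-d\log d/\lambda^2$ above the threshold and the exact error exponent below it (Theorem 1).

(ii) **Two-sample testing.** We give an eigendirection test with finite-sample level under arbitrary feedback within spectral bounds (Theorem 2). It needs no mixing, stationarity, sparsity or radial moments. We then determine the detection boundary in the spiked model, up to constant factors and the constant in its exponent (Theorem 3).

### 1.3 Organization and notation

Section 2 gives the model. Sections 3 and 4 treat one and two samples, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

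We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the operator and Frobenius norms, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. For a unit vector $u$, let $P_u^\perp=I-uu^\top$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_d$. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL. Constants $c,C>0$ may change between occurrences and are absolute unless a dependence is stated.

## 2 Model and Testing Problems

### 2.1 Elliptical factor model with feedback

**Assumption 1 (Conditional ellipticity).** For some filtration $(\mathcal F_t)$,
$$x_t=\xi_t\Sigma_t^{1/2}s_t .$$
The matrix $\Sigma_t\succ0$ is $\mathcal F_{t-1}$-measurable, and $(\xi_t,s_t)$ is $\mathcal F_t$-measurable. The vector $s_t$ is uniform on the unit sphere of $\mathbb R^d$ and independent of $\mathcal F_{t-1}$. The radius $\xi_t>0$ is otherwise arbitrary.

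A stretch of observations *has direction $u$* if the nonrandom unit vector $u$ is the leading eigenvector of each of its matrices $\Sigma_t$. The eigenvalues and the other eigenvectors may change at every step.

**Assumption 2 (Spectral bounds).** For known positive numbers $g,\ell,b$, every $\Sigma_t$ satisfies
$$\frac{\lambda_1-\lambda_2}{\operatorname{tr}\Sigma_t+4\lambda_1}\ge g,\qquad \frac{\lambda_1}{d\lambda_d}\le\ell,\qquad\frac{\lambda_2}{d\lambda_d}\le b .$$

For a sample size $n$, put
$$k_0=\frac{b+9\ell^2}{g^2},\qquad \varrho^2=\frac{\ell}{ng^2}.$$
Since $g\le\ell$, we have $k_0\ge9$. The pervasive factor model of Xu, Wen and Feng (2026) has $g\asymp\ell\asymp1$ and $b=O(1)$.

Our optimality results concern the *spiked class* $\mathcal S(\lambda,\epsilon)$, where $1\le\lambda\le d$ and $0<\epsilon\le1/4$. It consists of the matrices with
$$|\lambda_1/(1+\lambda)-1|\le\epsilon,\qquad|\lambda_j-1|\le\epsilon\quad(j\ge2).$$
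Its members satisfy Assumption 2 with
$$g=\frac{\lambda-\epsilon(\lambda+2)}{(1+\epsilon)(d+5\lambda+4)},\qquad \ell=\frac{(1+\epsilon)(1+\lambda)}{(1-\epsilon)d},\qquad b=\frac{1+\epsilon}{(1-\epsilon)d}.\tag{1}$$
For this class, $k_0\asymp1+d/\lambda^2$ and $\varrho^2\asymp d/(n\lambda)$.

### 2.2 Targets and hypotheses

Fix orthonormal vectors $a_0,a_1$. For one sample with direction $u$, the target is the relative loading $\vartheta=a_1^\top u/a_0^\top u$. It compares the exposures of two portfolios to the leading component. We measure the error of an estimator by
$$\mathcal E=(\hat\vartheta-\vartheta)\,|a_0^\top u|\big/\sqrt{1+\vartheta^2}.$$
For i.i.d. $N(0,I+\lambda uu^\top)$ data, the classical efficient variance of $\mathcal E$ is $(1+\lambda)/(n\lambda^2)$.

For two successive samples of size $n$ with directions $u^{(1)}$ and $u^{(2)}$, let $\theta\in[0,\pi/2]$ be the angle between these directions. We test
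$$\mathbb H_0:\theta=0\qquad\text{versus}\qquad\mathbb H_1:\theta>0 .$$
The second sample may depend on the first.

## 3 Estimation and Its Limits under Feedback

### 3.1 A time-ordered estimator

Let $z_t=x_t/|x_t|$. Consider a block of $N=N_1+N_0+N_2$ observations, indexed by $1,\dots,N$, with $N_0,N_1,N_2\ge1$. For $k\ge k_0$, define
$$k_t=k+\operatorname{dist}\big(t,\{N_1+1,\dots,N_1+N_0\}\big),\qquad
\Pi=\Big(I+\frac{z_Nz_N^\top}{gk_N}\Big)\cdots\Big(I+\frac{z_1z_1^\top}{gk_1}\Big).\tag{2}$$
The step sizes rise, stay constant for $N_0$ steps, and then fall. Taking $N=n$, we estimate $\vartheta$ by
$$\hat\vartheta=\langle\Pi a_1,\Pi a_0\rangle/|\Pi a_0|^2.\tag{3}$$
This takes $O(nd)$ operations. The recursion nearly preserves the ratio of the components of two vectors along $u$, while it makes the vectors parallel. The ratio can therefore be read off at the end. Each observation acts on a vector computed from its own past, so the martingale structure is retained.

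### 3.2 Imitating a change of direction

Put $p=d-1$ and $L=1+\lambda$. For $\beta\in\mathbb R^p$ and a $p\times p$ matrix $\Psi\succ0$, let
$$\Sigma(\beta,\Psi)=\begin{pmatrix}L&L\beta^\top\\L\beta&\Psi+L\beta\beta^\top\end{pmatrix}.$$
This is the covariance of $(f,f\beta+\Psi^{1/2}Z)$ for independent $f\sim N(0,L)$ and $Z\sim N(0,I)$.

**Proposition 1 (Imitation).** *Let $d\ge5$, $n_0\ge0$, $N\ge1$, $\Omega=L\{1+(n_0+N)/p\}$ and $0<\sigma\le c\epsilon\Omega^{-3}$. Let $h_0,\delta\in\mathbb R^p$ satisfy $|h_0|\le p^{-1/2}$ and $|\delta|\le\sigma$. Let $\pi$ be $N(h_0,\sigma^2I/p)$ conditioned on $\{|h|\le2\sigma\}$. There is $\kappa_0\in[\lambda/L,\lambda/L+\sigma^2]$, depending only on $\lambda$ and $\sigma$, with the following property.*

*Let $P_h$ be the law of $n_0$ independent observations from $N(0,\Sigma(\kappa_0h,I))$ followed by $N$ independent observations from $N(0,\Sigma(\kappa_0h+\delta,I))$. For $|h|\le2\sigma$ there is a conditionally Gaussian law $Q_h$ of $n_0+N$ observations, with all $\Sigma_t\in\mathcal S(\lambda,\epsilon)$ and with constant direction proportional to $(1,h)$, such that*
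$$\operatorname{TV}\Big(\int P_h\,d\pi,\int Q_h\,d\pi\Big)\le C\Big\{\sigma\Omega+\sigma^{-6}\Big(|\delta|^2+\frac1p\Big)\exp\frac{N\lambda^2}{p}\Big\}.\tag{4}$$

To see the mechanism, let $r$ be $h$ minus its current posterior mean. A term $rw^\top+wr^\top$ in $\Psi$ has posterior mean zero, so an observer cannot predict it. Applied to $h$, however, it contributes about $|r|^2w$. This can cancel the effect of $\delta$ in the eigenvector equation. The term also leaks information about $h$, and the discrepancy to be cancelled grows in mean square by a factor of about $1+\lambda^2/d$ per step.

Driving a signal by the current posterior error is an idea of Schalkwijk and Kailath (1966). Its use to conceal a drift is familiar from Kyle (1985).

### 3.3 The effective sample size

Let $\mathcal P$ be the set of laws of $n$ observations that satisfy Assumption 1, have all $\Sigma_t\in\mathcal S(\lambda,\epsilon)$, and have a direction $u$ with $|a_0^\top u|\ge1/2$.

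**Theorem 1 (Cost of feedback).** *Let $d\to\infty$ with $1\le\lambda=o(\log d)$ and $1/\log d\le\epsilon=o(1)$. Put $n_*=d\log d/\lambda^2$, and suppose that $n/n_*\to\gamma\in(0,\infty)$.*

*(i) If $\gamma>1$, then for every $M>0$ the minimax risk*
$$R_M=\inf_{\hat\vartheta}\sup_{\mathcal P}\mathbb E\min\Big\{\frac{(n-n_*)\lambda^2}{1+\lambda}\,\mathcal E^2,\ M\Big\}$$
*satisfies $\mathbb E\min(\chi^2_1,M)\le\liminf R_M\le\limsup R_M\le1$.*

*(ii) If $\gamma<1$, then for every $\eta>0$,*
$$\inf_{\hat\vartheta}\sup_{\mathcal P}\mathbb P\big(|\mathcal E|>d^{-\gamma/2+\eta}\big)\to0,\qquad
\liminf\,\inf_{\hat\vartheta}\sup_{\mathcal P}\mathbb P\big(|\mathcal E|>d^{-\gamma/2-\eta}\big)\ge\tfrac12 .$$

*The estimator (3) attains both upper bounds. Both lower bounds hold within the conditionally Gaussian laws.*

The two bounds in (i) meet as $M\to\infty$. Thus the classical efficient variance holds with $n$ replaced by $n-n_*$. In (ii), the classical error would be $d^{-1/2+o(1)}$, so the loss is polynomial. When $n\asymp d$, the transition occurs at $\lambda\sim\sqrt{(d/n)\log d}$.

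**Remark 1 (Consistency is unaffected).** Throughout Theorem 1, $\varrho\to0$, and the leading eigenvector of the spatial-sign covariance matrix is consistent by Lemma A.4. Feedback limits the accuracy of individual loadings, which is what inference requires.

## 4 Two-Sample Tests

### 4.1 A test that is valid under feedback

Define
$$\tau=\sqrt b\,\varrho+\exp\Big(-\frac{n}{16k_0}\Big),\qquad \psi=\frac1g\min\Big\{\frac1{\sqrt n},\ b\Big(\sqrt{\frac dn}+\frac dn\Big)\Big\}.$$
Cut each sample into three consecutive blocks of length $N=\lfloor n/3\rfloor$. The *pilot* of a sample is a leading unit eigenvector of $\sum z_tz_t^\top$ over its first block.

Number the four remaining blocks in time order. On block $i$, form the product $\Pi_i$ in (2) with
$$N_1=N_2=\lfloor N/4\rfloor,\qquad k=\max\Big\{k_0,\ \frac{n}{16\log\{1/(\sqrt b\,\varrho)\}}\Big\}.$$
Let $\tilde u_i$ be the pilot of the sample that contains block $i$, and set
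$$v_i=\frac{\Pi_i^\top\tilde u_i}{\tilde u_i^\top\Pi_i\tilde u_i},\qquad
T_u=(v_1^\top v_2)(v_3^\top v_4)-(v_1^\top v_3)(v_2^\top v_4).$$
The transpose means that $v_i$ is Oja's iterate run *backward* in time. The statistic is a Spearman tetrad difference. It cancels the unknown overlaps with the true direction, in the spirit of the sample splitting of Koltchinskii and Lounici (2016). No centering term is estimated.

We reject when the $v_i$ are well defined and
$$\max_i|v_i-\tilde u_i|\le K\varrho\qquad\text{and}\qquad T_u>K'\varrho\tau.\tag{5}$$

**Theorem 2 (Level and power).** *For $\alpha\in(0,1/4]$ there are $c,C,K,K'$, depending only on $\alpha$, such that the following holds under Assumptions 1 and 2 whenever $\varrho+\tau+\psi\le c$.*

*(i) Under $\mathbb H_0$, the test (5) rejects with probability at most $\alpha$.*

*(ii) Suppose that the $\Sigma_t$ are nonrandom, or that $\sqrt d\,\tau\le2\varrho$. If $\sin^2\theta\ge C\tau(\varrho+\tau)$, the test rejects with probability at least $1-\alpha$.*

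With pervasive factors, the condition $\varrho+\tau+\psi\le c$ only asks that $n$ be large, whatever $d$ is. The separation in (ii) is then $O(1/n)$. It improves to $O(1/(n\sqrt d))$ with one pervasive factor and $\log d=o(n)$. The one-factor case is excluded from the calibration of Xu, Wen and Feng (2026).

### 4.2 The detection boundary

Call a test *valid* if its level is at most $\alpha$ for all laws that satisfy Assumption 1 and $\mathbb H_0$ with $\Sigma_t\in\mathcal S(\lambda,\epsilon)$. A *Gaussian alternative* is a pair of independent i.i.d. centered Gaussian samples with covariances in $\mathcal S(\lambda,\epsilon)$. Let $\rho^*$ be the infimum of those $\rho$ for which some valid test has power at least $1-\alpha$ against all Gaussian alternatives with $\sin^2\theta\ge\rho$.

**Theorem 3 (Minimax separation).** *Fix $\alpha,\epsilon\in(0,1/4]$ and put $\omega=n\lambda^2/d$. There are $c,C$, depending only on $\alpha$ and $\epsilon$, such that for $d\ge5$, $1\le\lambda\le d$ and $n\ge C\max(d/\lambda,\log d)$,*
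$$c\Big(\frac{\sqrt d}{n\lambda}+e^{-2\omega}\Big)\le\rho^*\le C\Big(\frac{\sqrt d}{n\lambda}+e^{-c\omega}\Big).$$
*If $\omega\ge C\log d$, the upper bound also holds against alternatives with feedback.*

The first term is a lower bound even for an i.i.d. null. It is attained once $\omega\ge C\log d$. For $\omega\le(\log d)/5$, the second term exceeds it by a power of $d$.

**Corollary 1 (Proportional regime).** *Fix $\lambda\ge1$, $\epsilon\in(0,1/4]$ and $A,\eta>0$. There is $\theta_0>0$ such that, for all large $d$ and all $n\le Ad$, every valid test has power at most $\alpha+\eta$ against some Gaussian alternative with $\theta\ge\theta_0$.*

The next result shows that time variation alone does not cause this failure.

**Proposition 2 (Time variation without feedback).** *Let the matrices $\Sigma_t\in\mathcal S(\lambda,\epsilon)$ be nonrandom under both hypotheses. Put $\tau'=\{(1+d/n)\log n/(n\lambda)\}^{1/2}$. There is $C=C(\alpha)$ such that, for $n\ge Cd/\lambda$, some test has level $\alpha$ and has power at least $1-\alpha$ whenever $\sin^2\theta\ge C\tau'(\varrho+\tau')$.*

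Take $n\asymp d$ and a large fixed $\lambda$. Angles of order $(\log d/d)^{1/4}$ are then detectable under every deterministic path of shape matrices in the class. Under feedback, some fixed angles are undetectable.

## 5 Concluding Remarks

For pervasive factors, feedback does not change the rates of eigendirection inference. For weak factors it creates a barrier at $n=d\log d/\lambda^2$. Below that barrier, a procedure can attain the classical rates only by assuming more than conditional ellipticity and a constant eigenvector.

Our results concern the leading component of observations with a known conditional center. They do not cover serial correlation in the levels. The test uses the bounds $g,\ell,b$, and its critical value is conservative; we do not derive a pivotal limit law. The constant in the threshold is exact for relative loadings, but the best constant in the exponent of Theorem 3 remains open.

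# Supplementary Material

## A Proofs

### A.1 Proofs for Section 3

The lemmas are proved in Section A.3. In Lemmas A.1, A.2 and A.4, the observations have direction $u$, and we write $f_t=u^\top z_t$ and $y_t=P_u^\perp z_t$.

**Lemma A.1 (Conditional moments).** *Under Assumptions 1 and 2, conditionally on $\mathcal F_{t-1}$, the pairs $(f_t,y_t)$ and $(-f_t,y_t)$ have the same law. For unit $w\perp u$ and integers $j\ge1$, the conditional moments satisfy*
$$\mathbb Ef_t^2-\mathbb E(w^\top y_t)^2\ge g,\qquad\mathbb Ef_t^2(w^\top y_t)^2\le\ell b,$$
$$\mathbb Ef_t^{2j}\le(2j-1)!!\,\ell^j,\qquad\mathbb E(w^\top y_t)^{2j}\le(2j-1)!!\,b^j .$$

Let $\bar\Pi=\Pi/\prod_t\{1+f_t^2/(gk_t)\}$. Replacing $\Pi$ by $\bar\Pi$ changes neither $\hat\vartheta$ nor the $v_i$.

**Lemma A.2 (Ordered products).** *Put*
$$V=\frac{\ell b}{g^2N_1}\Big(1+C\sqrt{\frac k{k+N_1}}\Big),\qquad\Lambda=\frac{8\ell^2bN}{g^4k^3},$$
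*and suppose that $\Lambda\le1/2$. Let $w=\phi u+q$, with $q\perp u$, be known at the start of the block. Conditionally on the past,*
$$\mathbb E(u^\top\bar\Pi w-\phi)^2\le\frac{V|q|^2+\Lambda\phi^2}{1-\Lambda},\qquad
\mathbb E|P_u^\perp\bar\Pi w|^2\le e^{-N_0/k}|q|^2+\frac{8\ell}{g^2N_2}\mathbb E(u^\top\bar\Pi w)^2 .$$

**Lemma A.3 (Regression form).** *The vector $(1,h)$ is an eigenvector of $\Sigma(\beta,\Psi)$ with eigenvalue $\mu$ if and only if*
$$\mu=L(1+\beta^\top h),\qquad\beta=h-\Psi h/\mu .\tag{A.1}$$
*The leading eigenvector of $\Sigma(\beta,I)$ is proportional to $(1,c_\beta\beta)$ with $1\le c_\beta\le2$. Moreover, $\Sigma(\beta,I)\in\mathcal S(\lambda,\epsilon)$ if $2|\beta|^2\le\epsilon$. If $|\beta|,|\beta'|\le1/8$, the leading eigenvectors of $\Sigma(\beta,I)$ and $\Sigma(\beta',I)$ satisfy $\sin\theta\ge|\beta-\beta'|/4$.*

**Proof of Proposition 1.** We first build a process with an exactly Gaussian posterior, for which (A.1) nearly holds. We then correct it so that (A.1) holds exactly.

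In this proof $x_t=(f_t,y_t)\in\mathbb R\times\mathbb R^p$. Put $T=n_0+N$ and $\bar\nu=\sigma^2/p$. Choose $\mu_0\in[L,L(1+\sigma^2)]$ such that
$$\mu_0=L(1+\kappa_0\sigma^2),\qquad\kappa_0=1-1/\mu_0 .$$
Until the end of the proof, $h$ has the unconditioned law $N(h_0,\bar\nu I)$. Then
$$\mathbb E(|h|^2-\sigma^2)^2=|h_0|^4+4\bar\nu|h_0|^2+2\sigma^4/p\le1/p,\qquad\mathbb P(|h|>2\sigma)\le\sigma^{-4}/p.\tag{A.2}$$

*Step 1: the feedback rule.* Before step $t$ we hold two filters $(m_t,\nu_t)$ and $(m_t',\nu_t')$. Both start at $(h_0,\bar\nu)$, and their updates are given in (A.4). Define
$$\bar\beta_t=\kappa_0m_t'+\delta\,\mathbb I(t>n_0),\qquad D_t=\kappa_0m_t-\bar\beta_t,\qquad q_t=m_t-\bar\beta_t=m_t/\mu_0+D_t,$$
$$\sigma_t^2=p\nu_t\le\sigma^2,\qquad W_t=|m_t|^2+\sigma_t^2-\sigma^2,\qquad\Delta_t=|D_t|+|W_t| .$$
Let $t^*$ be the first $t>n_0$ with $\Delta_t>\sigma^3$ or $\sigma_t^2<\sigma^2/2$. Call step $t$ *active* if $n_0<t<t^*$. At all other steps, set $w_t=0$ and $\kappa_t=\kappa_0$.

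At an active step, $|m_t|\le\sigma$ and $|q_t|\le\sigma$. Consider
$$F(\mu)=\mu(L^{-1}+|q_t|^2)+\sigma_t^2/\mu-1-|m_t|^2-\sigma_t^2 .$$
We have $F(1)<0$ and $F'\ge1/(2L)$ on $[1,\infty)$. Let $\mu_t$ be the root of $F$ in that interval, and set
$$w_t=(\mu_tq_t-m_t)/\sigma_t^2,\qquad\kappa_t=1-1/\mu_t-w_t^\top q_t .$$
Substitution gives $F(\mu_0)=-\kappa_0W_t+2m_t^\top D_t+\mu_0|D_t|^2$, which is at most $\Delta_t$ in absolute value. Hence $|\mu_t-\mu_0|\le2L\Delta_t$. Since $\sigma_t^2w_t=\mu_0D_t+(\mu_t-\mu_0)q_t$, we obtain
$$\sigma_t^2|w_t|\le\mu_0|D_t|+2L\sigma\Delta_t,\qquad|w_t|\le CL\sigma\le1,\qquad|\kappa_t-\kappa_0|\le CL\Delta_t/\sigma\le1 .\tag{A.3}$$

At every step, let $H_t$ be the orthogonal projection onto the span of $w_t$. Put
$$r_t=h-m_t,\qquad\tilde r_t=(I-H_t)r_t,\qquad\Psi_t=(I+\tilde r_tw_t^\top)(I+w_t\tilde r_t^\top).$$
Define the law $\tilde Q$ by drawing $x_t$ from $N(0,\Sigma(\bar\beta_t+\kappa_t\tilde r_t,\Psi_t))$, given $h$ and the past. After observing $x_t$, compute
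$$e_t=y_t-f_t\bar\beta_t,\qquad\zeta_t=\kappa_tf_t+w_t^\top e_t,\qquad\zeta_t'=\kappa_0f_t .$$
Then draw an auxiliary observation $e_t^*=H_t(\zeta_tr_t+Z_t^*)$, with a fresh $Z_t^*\sim N(0,I)$. Its purpose is to keep the posterior isotropic. With $\tilde e_t=(I-H_t)e_t+e_t^*$, update
$$\begin{aligned}
1/\nu_{t+1}&=1/\nu_t+\zeta_t^2,&m_{t+1}&=m_t+\nu_{t+1}\zeta_t\tilde e_t,\\
1/\nu_{t+1}'&=1/\nu_t'+\zeta_t'^2,&m_{t+1}'&=m_t'+\nu_{t+1}'\zeta_t'e_t .
\end{aligned}\tag{A.4}$$
Let $\mathcal G_t$ be generated by $(x_j,e_j^*)_{j\le t}$. The filters at step $t$, together with $w_t$ and $\kappa_t$, are $\mathcal G_{t-1}$-measurable.

*Step 2: comparison with independent data.* Under $\tilde Q$ we may write
$$e_t=Z_t+(\kappa_tf_t+w_t^\top Z_t)\tilde r_t,$$
where $f_t\sim N(0,L)$ and $Z_t\sim N(0,I)$ are independent of each other, of $h$ and of the past. Since $H_t\tilde r_t=0$,
$$H_te_t=H_tZ_t,\qquad\zeta_t=\kappa_tf_t+w_t^\top Z_t,\qquad\tilde e_t=\zeta_tr_t+(I-H_t)Z_t+H_tZ_t^* .$$
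Thus $(f_t,H_te_t)$ carries no information on $h$. Given this pair, $\tilde e_t$ equals $\zeta_tr_t$ plus standard Gaussian noise. By induction,
$$h\mid\mathcal G_{t-1}\sim N(m_t,\nu_tI),\qquad\tilde e_t\mid(\mathcal G_{t-1},f_t,H_te_t)\sim N\big(0,(1+\nu_t\zeta_t^2)I\big).\tag{A.5}$$

Let $\tilde P$ be the mixture of the $P_h$, supplemented by the uninformative variables $e_t^*=H_tZ_t^*$. Under $\tilde P$, the posterior is $N(m_t',\nu_t'I)$, and $e_t\mid(\mathcal G_{t-1},f_t)\sim N(0,(1+\nu_t'\zeta_t'^2)I)$.

Given $\mathcal G_{t-1}$, the variable $f_t$ has the same law under $\tilde Q$ and $\tilde P$. Reveal $H_te_t$ next, and then $\tilde e_t$. This gives at most $p+1$ further coordinates. Under either law, each is conditionally centered Gaussian, and the two conditional variances are at least one and differ by at most $\bar\nu(\zeta_t^2+\zeta_t'^2)$. For $x,x'\ge0$,
$$\operatorname{KL}\{N(0,1+x),N(0,1+x')\}\le(x-x')^2/2 .$$
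By the chain rule, the laws on $\mathcal G_T$ satisfy
$$\operatorname{KL}(\tilde Q,\tilde P)\le CTp\bar\nu^2L^2\le C\sigma^4\Omega^2.\tag{A.6}$$

*Step 3: the rule stays active.* Expectations in this step are under $\tilde Q$. By (A.5), $W_t=\mathbb E(|h|^2-\sigma^2\mid\mathcal G_{t-1})$. It is therefore a martingale, and $\mathbb EW_t^2\le1/p$.

The two filters agree for $t\le n_0+1$, so $D_{n_0+1}=-\delta$. For $t>n_0$, $D_t$ is a martingale, because $\tilde e_t$ is conditionally centered given $(f_t,H_te_t)$ and $e_t$ is conditionally centered given $f_t$. Put
$$J_t^2=\mathbb E|D_{t\wedge t^*}|^2+1/p .$$
This sequence is nondecreasing, and $\|\Delta_t\mathbb I(t\text{ active})\|_2\le2J_t$. The increment of $D_t$ is $\kappa_0$ times
$$\nu_{t+1}(\zeta_t-\zeta_t')\tilde e_t+(\nu_{t+1}-\nu_{t+1}')\zeta_t'\tilde e_t+\nu_{t+1}'\zeta_t'(\tilde e_t-e_t).$$
We bound the $L^2$ norms of these three terms on the event that step $t$ is active.

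Given $\mathcal G_{t-1}$, the variable $\zeta_t-\zeta_t'=(\kappa_t-\kappa_0)f_t+w_t^\top Z_t$ is centered Gaussian. By (A.3), its standard deviation $\varsigma_t$ satisfies
$$\sigma_t^2\varsigma_t\le\mu_0|D_t|+CL^{3/2}\sigma\Delta_t,\qquad\varsigma_t\le CL\Delta_t/\sigma^2 .$$
Since $\nu_{t+1}(1+\nu_t\zeta_t^2)=\nu_t$, the conditional second moment of the first term is at most $p\nu_t^2\varsigma_t^2=(\sigma_t^2\varsigma_t)^2/p$. Its norm is thus at most $(\mu_0+CL^2\sigma)J_t/\sqrt p$.

For the second term, use
$$|\nu_{t+1}-\nu_{t+1}'|\le\bar\nu^2\sum_{n_0<j\le t}|\zeta_j-\zeta_j'|\,|\zeta_j+\zeta_j'| .$$
All steps in this sum are active. In conditional $L^8$ norm, $\zeta_j$ and $\zeta_j'$ are $O(\sqrt L)$, and $|\tilde e_t|$ is $O(\sqrt p)$. Condition successively for $j<t$, and use Hölder's inequality for $j=t$. The norm of the second term is then at most
$$C\bar\nu^2T\cdot\frac{LJ_t}{\sigma^2}\cdot L\sqrt p\le C\sigma^2\Omega^2J_t/\sqrt p .$$

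In the third term, $\tilde e_t-e_t=H_t\tilde e_t-H_te_t$ has bounded moments. Its norm is at most $C\bar\nu\sqrt L\le C\sigma^2\sqrt L\,J_t/\sqrt p$.

Finally, $\kappa_0\mu_0=\mu_0-1\le\lambda+L\sigma^2$. Orthogonality of martingale increments gives
$$J_{t+1}^2\le J_t^2\big\{1+(\lambda+C\sigma\Omega^2)^2/p\big\}.$$
Because $\sigma\Omega^3\le c$, it follows that $J_T^2\le C(|\delta|^2+1/p)\exp(N\lambda^2/p)$.

Apply Doob's inequality to $D_{t\wedge t^*}$ and $W_t$. The event $\sigma_t^2<\sigma^2/2$ requires $\bar\nu\sum_j\zeta_j^2>1$, which has probability at most $C\sigma^2\Omega$. Therefore
$$\tilde Q(t^*\le T)\le C\sigma^{-6}(|\delta|^2+1/p)\exp(N\lambda^2/p)+C\sigma^2\Omega.\tag{A.7}$$

*Step 4: making the eigenvector exactly constant.* Let $|h|\le2\sigma$. At active steps $|r_t|\le3\sigma$, and at other steps $\Psi_t=I$. Hence $\|\Psi_t-I\|\le CL\sigma^2$ at all steps. The function
$$G(\mu)=\mu/L+h^\top\Psi_th/\mu-1-|h|^2$$
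satisfies $G(1)<0$ and $G'\ge1/(2L)$ on $[1,\infty)$. Let $\mu_t^\circ$ be its root there, and put $\beta_t^\circ=h-\Psi_th/\mu_t^\circ$.

Define $Q_h$ by the procedure of Step 1, except that $x_t$ is drawn with covariance $\Sigma_t=\Sigma(\beta_t^\circ,\Psi_t)$. By (A.1), $(1,h)$ is an eigenvector of $\Sigma_t$, with eigenvalue $L(1+O(\sigma^2))$. Also $\|\Sigma_t-\Sigma(0,I)\|\le CL\sigma\le\epsilon$. By Weyl's inequality, $\Sigma_t\in\mathcal S(\lambda,\epsilon)$ and $(1,h)$ is its leading eigenvector. So $Q_h$ has the required form, with filtration $(\mathcal G_t)$.

We now compare $\beta_t^\circ$ with the slope $\bar\beta_t+\kappa_t\tilde r_t$ used by $\tilde Q$. For $t\le n_0$, that slope is $\kappa_0h$, and $G(\mu_0)=\kappa_0(\sigma^2-|h|^2)$. The slopes therefore differ by at most $C\sigma\big||h|^2-\sigma^2\big|$.

At an active step, drop the index $t$ except in $\sigma_t$, and put
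$$\chi=|Hr|+\sigma^{-1}|m^\top r|+\sigma^{-1}\big||r|^2-\sigma_t^2\big| .$$
By (A.5), $\mathbb E_{\tilde Q}(\chi^2\mid\mathcal G_{t-1})\le C\sigma^2/p$. On $\{|h|\le2\sigma\}$ we also have $\chi\le C\sigma$. Using $\mu q=m+\sigma_t^2w$, we find
$$\tilde r^\top h=\sigma_t^2+O(\sigma\chi),\qquad\mu q^\top r=O(\sigma\chi),\qquad(I+w\tilde r^\top)h=r+\mu q+O(\sigma\chi).$$
Consequently
$$h^\top\Psi h=\sigma_t^2+\mu^2|q|^2+O(\sigma\chi),\qquad|h|^2=|m|^2+\sigma_t^2+O(\sigma\chi).$$
Thus $G(\mu)=F(\mu)+O(\sigma\chi)=O(\sigma\chi)$, and $|\mu^\circ-\mu|\le CL\sigma\chi$. Moreover, $\Psi h=r+\mu q+\mu(w^\top q)r+O(\chi)$. It follows that
$$\beta^\circ=m-q+(1-1/\mu-w^\top q)r+O(\chi)=\bar\beta+\kappa\tilde r+O(\chi).$$

Let $Q'$ use the corrected transition when $|h|\le2\sigma$ and $t<t^*$, and the transition of $\tilde Q$ otherwise. The divergence between $N(0,\Sigma(\beta,\Psi))$ and $N(0,\Sigma(\beta',\Psi))$ is $L(\beta-\beta')^\top\Psi^{-1}(\beta-\beta')/2$. The two slope bounds and (A.2) therefore give, for the joint laws including $h$,
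$$\operatorname{KL}(\tilde Q,Q')\le CTL\sigma^2/p\le C\sigma^2\Omega.\tag{A.8}$$

On the event $E=\{|h|\le2\sigma,\ t^*>T\}$, the measure $\pi(dh)Q_h$ is at least $Q'$. Their distance is thus at most $Q'(E^c)\le\tilde Q(E^c)+\operatorname{TV}(\tilde Q,Q')$. Conditioning the prior changes $\tilde P$ by at most $\mathbb P(|h|>2\sigma)$. Now (4) follows from (A.2), (A.6)–(A.8) and Pinsker's inequality. ∎

**Proof of Theorem 1.** *Upper bounds.* By (1), $g\sim\lambda/d$, $\ell\sim L/d$ and $b\sim1/d$. Hence $k_0\sim d/\lambda^2$ and $\varrho^2\sim L/(\gamma\log d)\to0$. Take $k=k_0$ and $N_2=\lceil n\varrho\rceil$. Then
$$\Lambda=8b\varrho^4(n/k)^3\to0,\qquad\ell/(g^2N_2)\le\varrho\to0 .$$
The unit vector $q=(a_1-\vartheta a_0)/\sqrt{1+\vartheta^2}$ is orthogonal to $u$. By the Cauchy–Schwarz inequality,
$$|\mathcal E|\le|\bar\Pi q|\,\frac{|u^\top a_0|}{|u^\top\bar\Pi a_0|}.$$
Both choices below have $V\to0$. By Lemma A.2, uniformly over $\mathcal P$, the last ratio tends to one in probability, and
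$$\mathbb E|\bar\Pi q|^2\le(1+o(1))V+e^{-N_0/k}.$$

If $\gamma>1$, take $N_0=\lceil k(\log d+2\log\log d)\rceil\sim n_*$. Then $N_1\sim n-n_*$, so $V\sim L/\{\lambda^2(n-n_*)\}$. Also $e^{-N_0/k}\le1/(d\log^2d)=o(V)$. This proves the upper bound in (i).

If $\gamma<1$, take $N_1=N_2$. Then $V\le Cb\varrho=o(1/d)$ and $e^{-N_0/k}=d^{-\gamma+o(1)}$. This proves the upper bound in (ii).

*Lower bounds.* Rotate so that $a_0$ and $a_1$ are the first two coordinate vectors. For the direction $(1,h)$, the target is then $\vartheta=\mathbf i^\top h$, where $\mathbf i$ is the first coordinate vector of $\mathbb R^p$. Since $\Omega=O(\log d)$, Proposition 1 applies with $\sigma=(\log d)^{-5}$. For every direction used below, $|a_0^\top u|/\sqrt{1+\vartheta^2}=1+O(\sigma^2)$.

For (ii), it suffices to treat $\eta<1-\gamma$. Take $n_0=0$, $N=n$, $h_0=0$ and $\delta=d^{-(\gamma+\eta)/2}\mathbf i$. The bound (4) tends to zero, and both $P_h$ and $Q_h$ belong to $\mathcal P$. Under $\pi$, we have $\mathbf i^\top h=o_{\mathbb P}(|\delta|)$. Thus $\vartheta=o_{\mathbb P}(|\delta|)$ under the $Q$-mixture. By Lemma A.3, $\vartheta\ge(1-o_{\mathbb P}(1))|\delta|$ under the $P$-mixture. The test that compares $\hat\vartheta$ with $|\delta|/2$ has error probabilities summing to at least $1-o(1)$. This proves (ii).

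For (i), fix $\eta\in(0,1)$ and $A>0$. Take $N=\lfloor(1-\eta)n_*\rfloor$, $n_0=n-N$ and $s^2=L/(\lambda^2n_0)$. Then $s^2\asymp L/(d\log d)$, so $s^2=o(1/p)$ and $\sigma^2/p=o(s^2)$. For $|x|\le A$, put
$$h_0=xs\,\mathbf i,\qquad\delta=-\kappa_0h_0 .$$
The bound (4) is $O(\sigma\Omega+\sigma^{-6}d^{-\eta})=o(1)$, uniformly in $x$. Under the $Q$-mixture, $\vartheta=xs+o_{\mathbb P}(s)$. The loss is bounded and uniformly continuous. Up to $o(1)$, $R_M$ is therefore at least the minimax risk for estimating $xs$ under the $P$-mixtures. By (A.2), we may remove the conditioning from $\pi$.

Now reveal $h-h_0$, whose law does not depend on $x$. The last $N$ observations have slope $\kappa_0(h-h_0)$, so they carry no information on $x$. Given their first coordinates $f_t$, the first $n_0$ observations form a Gaussian shift experiment for $x$ with precision
$$\kappa_0^2s^2\sum_{t\le n_0}f_t^2\xrightarrow{\ \mathbb P\ }1 .$$
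Use the uniform prior on $[-A,A]$ and let $A\to\infty$. The usual Bayes bound for a normal mean gives
$$\liminf R_M\ge\mathbb E\min\Big\{\frac{\gamma-1}{\gamma-1+\eta}\,\chi_1^2,\ M\Big\}.$$
Letting $\eta\downarrow0$ completes the proof. ∎

### A.2 Proofs for Section 4

For a block of length $N$, let $S=N^{-1}\sum z_tz_t^\top$, with leading unit eigenvector $\tilde u$. Write
$$S_{uu}=u^\top Su,\qquad S_{\perp u}=P_u^\perp Su,\qquad S_\perp=P_u^\perp SP_u^\perp .$$

**Lemma A.4 (Pilot).** *Let $N=\lfloor n/3\rfloor$ and $\alpha'>0$. There are $c,C$, depending only on $\alpha'$, such that if $\psi+k_0/n\le c$, then with probability at least $1-\alpha'$,*
$$S_{uu}-\|S_\perp\|\ge g/2,\qquad\|S_\perp\|\le Cb(1+d/n),\qquad|P_u^\perp\tilde u|\le C\varrho .$$

**Proof of Theorem 2.** Constants may depend on $\alpha$. Since $\tau$ is small, $n/k_0$ and $n$ are large. We have $N_0\ge n/8$, and hence $e^{-N_0/k}\le\tau^2$. With $x=\sqrt b\,\varrho$,
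$$V\le Cx^2,\qquad\Lambda\le8b\varrho^4(n/k)^3\le C\varrho^2x^2\log^3(1/x)\le C\varrho^2 .$$
Let $u_i$ be the direction of block $i$. For $q\perp u_i$ known at the start of that block, Lemma A.2 gives the conditional bounds
$$\mathbb E|\bar\Pi_iq|^2\le C\tau^2|q|^2,\qquad\mathbb E|\bar\Pi_iu_i-u_i|^2\le C\varrho^2.\tag{A.9}$$

Changing the sign of a pilot does not change the test, so assume that $\tilde u_i^\top u_i\ge0$. Lemma A.4, (A.9) and Markov's inequality give an event of probability at least $1-\alpha/2$ on which, for all $i$,
$$|\tilde u_i-u_i|+|\bar\Pi_iu_i-u_i|\le C\varrho,\qquad|\bar\Pi_iq|\le C\tau|q| .$$
Here $q$ ranges over the finitely many vectors $P_{u_i}^\perp\tilde u_i$, $P_{u_i}^\perp u_j$ for $j>i$, and $P_{u_i}^\perp v_j$ for $j<i$. All of them are known at the start of block $i$. On this event, $\tilde u_i^\top\bar\Pi_i\tilde u_i=1+O(\varrho)\ge1/2$. For the same vectors $q$, it follows that
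$$|v_i^\top q|\le2|\bar\Pi_iq|\le C\tau|q|.\tag{A.10}$$

Put $\phi_i=u_i^\top v_i$. For $i<j$,
$$v_i^\top v_j=\phi_i\phi_j\,u_i^\top u_j+\phi_j\,v_i^\top P_{u_i}^\perp u_j+v_j^\top P_{u_j}^\perp v_i .$$
Suppose that the first condition in (5) also holds. Then $|v_i-u_i|\le(K+C)\varrho\le1/2$, so $\phi_i\in[1/2,3/2]$. Also $|P_{u_j}^\perp v_i|\le\sin\theta+(K+C)\varrho$. By (A.10), there is $K'=K'(\alpha,K)$ with
$$\big|T_u-\phi_1\phi_2\phi_3\phi_4\sin^2\theta\big|\le K'\tau(\varrho+\sin\theta).\tag{A.11}$$
This proves (i). It also shows that the second condition in (5) holds if $\sin^2\theta\ge C\tau(\varrho+\tau)$.

For (ii), it remains to verify the first condition in (5). It suffices to show that $\max_i|\bar\Pi_i^\top\tilde u_i-u_i|\le C\varrho$, outside a further event of probability $\alpha/2$.

If the $\Sigma_t$ are nonrandom, the $z_t$ are independent. The step sequence is symmetric in time, so (A.9) also holds for $\bar\Pi_i^\top$. This gives the claim.

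If instead $\sqrt d\,\tau\le2\varrho$, sum (A.9) over an orthonormal basis of $u_i^\perp$ to get
$$\mathbb E|P_{u_i}^\perp\bar\Pi_i^\top\tilde u_i|^2\le\mathbb E\|\bar\Pi_iP_{u_i}^\perp\|_{\mathrm F}^2\le Cd\tau^2\le C\varrho^2 .$$
The component along $u_i$ is $\tilde u_i^\top\bar\Pi_iu_i=1+O(\varrho)$, so the claim holds again.

The constants are chosen in the order $K$, $K'$, $C$, $c$. ∎

**Proof of Theorem 3.** Constants may depend on $\alpha$ and $\epsilon$.

*Upper bound.* By (1), $\varrho^2\asymp d/(n\lambda)$, $\psi\le C(\varrho+\varrho^2)$ and $n/k_0\asymp\min(\omega,n)$. So Theorem 2 applies, and
$$\tau(\varrho+\tau)\le C\Big(\frac{\sqrt d}{n\lambda}+e^{-c\omega}+e^{-cn}\Big).$$
The last term is absorbed by the first, because $n\ge C\log d$ and $\lambda\le d$.

Next, $db\le5/3$ and $n\lambda\le d\min(\omega,n)$. Hence $\sqrt d\,\tau\le2\varrho$ when $\min(\omega,n)\ge C\log d$. This gives the assertion about alternatives with feedback.

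*First term of the lower bound.* We use the standard mixture argument (Ingster and Suslina, 2003). Under the null, let both covariances be $\Sigma(0,I)$. Under the alternative, change the second to $\Sigma(\beta,I)$. The coordinates of $\beta$ have equal magnitudes and independent uniform signs, with $|\beta|^2=c_1\sqrt p/(nL)$. By Lemma A.3, these are Gaussian alternatives with $\sin^2\theta\ge|\beta|^2/16$.

Condition on the first coordinates of the second sample, and let $U$ be their sum of squares. The second moment of the mixture likelihood ratio is
$$\cosh^p(U|\beta|^2/p)\le\exp\{U^2|\beta|^4/(2p)\}.$$
The total variation distance is therefore at most $C\,\mathbb EU|\beta|^2/\sqrt p=Cc_1$. It is below $1/2$ for small $c_1$. Thus $\rho^*\ge c\sqrt d/(n\lambda)$.

*Second term of the lower bound.* Apply Proposition 1 with $n_0=N=n$ and $h_0=0$. Since $n\lambda\ge d$, we have $1\le\lambda\le\omega$ and $\Omega\le7\omega$. Take
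$$\sigma=c_2\omega^{-3},\qquad|\delta|^2=c_3\sigma^6\exp(-n\lambda^2/p).$$
As $d/p\le5/4$, we have $|\delta|^2\ge c\,\omega e^{-2\omega}$.

If $|\delta|^2\ge1/p$, the bound (4) is below $1/2$ for small $c_2$ and $c_3$. Each $Q_h$ satisfies the null hypothesis. By Lemma A.3, each $P_h$ is a Gaussian alternative with $\sin\theta\ge|\delta|/4$. Hence $\rho^*\ge|\delta|^2/16$.

If $|\delta|^2<1/p$, the first lower bound gives $\rho^*\ge c/(\omega\sqrt d)\ge c|\delta|^2/\omega$. In both cases, $\rho^*\ge ce^{-2\omega}$. ∎

**Proof of Corollary 1.** Apply Proposition 1 with $n_0=N=n$ and $h_0=0$. Both $\Omega$ and $N\lambda^2/p$ are bounded. Choose first $\sigma$ and then $|\delta|>0$, independently of $d$, so that (4) is less than $\eta$ for all large $d$. The $\pi$-average power of a valid test against the $P_h$ is then less than $\alpha+\eta$. Lemma A.3 gives $\theta\ge|\delta|/4$. ∎

**Proof of Proposition 2.** Consider one block with direction $u$. Let $\hat\lambda\ge S_{uu}$ be the largest eigenvalue of $S$. When $S_{uu}>\|S_\perp\|$, the eigenvector equation gives
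$$P_u^\perp\tilde u=(u^\top\tilde u)(\hat\lambda I-S_\perp)^{-1}S_{\perp u}.\tag{A.12}$$
For a fixed unit vector $q\perp u$, the Neumann series then yields
$$|q^\top\tilde u|\le\sum_{j\ge0}S_{uu}^{-j-1}\,|q^\top S_\perp^jS_{\perp u}| .$$

Condition on all the pairs $(|f_t|,y_t)$, which determine $S_{uu}$ and $S_\perp$. Because the $\Sigma_t$ are nonrandom, the signs of the $f_t$ remain independent and uniform. The conditional second moment of $q^\top S_\perp^jS_{\perp u}$ is therefore at most $N^{-1}\|S_\perp\|^{2j+1}\max_tf_t^2$. So the series has conditional $L^2$ norm at most
$$\frac{\max_t|f_t|\,\sqrt{\|S_\perp\|/N}}{S_{uu}-\|S_\perp\|}.$$

By Lemma A.1, $\mathbb E\max_tf_t^2\le C\ell\log n$. Together with Lemma A.4, this gives $|q^\top\tilde u|\le C\tau'$ and $|P_u^\perp\tilde u|\le C\varrho$, with any prescribed probability less than one.

Now take $v_1,\dots,v_4$ to be the leading eigenvectors of the four blocks. The blocks are independent, so (A.10) holds with $\tau'$ in place of $\tau$. The same is then true of (A.11). The test that rejects when $T_u>C\varrho\tau'$ has the stated level and power. ∎

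### A.3 Proofs of auxiliary lemmas

**Proof of Lemma A.1.** The reflection $I-2uu^\top$ commutes with $\Sigma_t$, which gives the symmetry. For any vector $a$,
$$|a^\top z_t|\le|a^\top\Sigma_t^{1/2}s_t|/\sqrt{\lambda_d}.$$
A coordinate of $s_t$ has $2j$th moment at most $(2j-1)!!/d^j$. The product of two distinct squared coordinates has mean $1/\{d(d+2)\}$. Since $\Sigma_t^{1/2}u\perp\Sigma_t^{1/2}w$, these facts give the three upper bounds.

The conditional mean of $z_tz_t^\top$ is diagonal in an eigenbasis of $\Sigma_t$. Write $s_t$ as a normalized Gaussian vector and use $1/Q=\int_0^\infty e^{-xQ}dx$. As in Dürre, Tyler and Vogel (2016), the diagonal entries are
$$l_j=\int_0^\infty\frac{\lambda_j}{1+2x\lambda_j}\prod_i(1+2x\lambda_i)^{-1/2}\,dx .$$
Subtracting and using $1+y\le e^y$ gives, for $j\ge2$,
$$l_1-l_j\ge\frac{\lambda_1-\lambda_j}{\operatorname{tr}\Sigma_t+2\lambda_1+2\lambda_j}\ge g.\qquad∎$$

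**Proof of Lemma A.2.** Let $\phi_tu+q_t$, with $q_t\perp u$, be the normalized iterate after $t$ steps. With $\eta_t=1/(gk_t)$,
$$\phi_t=\phi_{t-1}+\frac{\eta_tf_t\,y_t^\top q_{t-1}}{1+\eta_tf_t^2},\qquad
q_t=\frac{q_{t-1}+\eta_ty_t\,y_t^\top q_{t-1}+\eta_tf_t\phi_{t-1}y_t}{1+\eta_tf_t^2}.$$
Terms that are odd in $f_t$ have conditional mean zero. In particular, $\phi_t$ is a martingale.

Put $X_t=\mathbb E\phi_t^2$ and $Y_t=\mathbb E|q_t|^2$. Use Lemma A.1, the bound $|y_t|\le1$, and $(1+x)^{-2}\le\min(1,1-2x+3x^2)$ for $x\ge0$. This gives
$$X_t\le X_{t-1}+\frac{\ell b}{g^2k_t^2}Y_{t-1},\qquad Y_t\le c_tY_{t-1}+\frac{\ell}{g^2k_t^2}X_{t-1},\qquad c_t=1-\frac2{k_t}+\frac{k_0}{k_t^2}.\tag{A.13}$$
Let $B_t=\prod_{j\le t}c_j$, and define $A_t=c_tA_{t-1}+k_t^{-2}$ with $A_0=0$. Since $X_t$ is nondecreasing,
$$Y_t\le B_tY_0+\ell g^{-2}A_tX_N.\tag{A.14}$$

We use two bounds on the coefficients:
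$$0\le c_t\le1-\frac1{k_t},\qquad c_t\le\Big(1-\frac1{k_t}\Big)^2\exp\frac{k}{(k_t-1)^2}.$$
The first gives $B_N\le e^{-N_0/k}$. By induction, it also gives $A_t\le1/k_t$ for $t\le N_1+N_0$.

For $N_1+N_0\le j\le t$, the second bound telescopes to $\prod_{j<i\le t}c_i\le e^2(k_j/k_t)^2$. Hence $A_t\le e^2\{k+(k_t-k)\}/k_t^2$ on this range. So $A_t\le8/k_t$ for all $t$.

For $t\le N_1+1$, the second bound telescopes to $B_{t-1}\le(k_t/k_1)^2e^{2k/k_t}$. For later $t$, use $B_{t-1}/k_t\le B_{t-1}-B_t$. Since $k_1=k+N_1$,
$$\sum_{t=1}^N\frac{B_{t-1}}{k_t^2}\le\frac1{k_1^2}\sum_{t\le N_1}e^{2k/k_t}+\frac{B_{N_1}}k\le\frac{N_1+Ck\log(ek_1/k)}{k_1^2}\le\frac{1+C\sqrt{k/k_1}}{N_1}.$$

Insert (A.14) into the first inequality of (A.13) and sum. The result is $X_N-X_0\le VY_0+\Lambda X_N$. Since $\mathbb E(\phi_N-\phi_0)^2=X_N-X_0$, this proves the first assertion. The second is (A.14) at $t=N$. ∎

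**Proof of Lemma A.4.** Let $\bar S=N^{-1}\sum\mathbb E(z_tz_t^\top\mid\mathcal F_{t-1})$. By Lemma A.1, $\bar S_{uu}-\|\bar S_\perp\|\ge g$, $\|\bar S_\perp\|\le b$ and $\bar S_{\perp u}=0$. Orthogonality of martingale increments gives
$$\mathbb E(S_{uu}-\bar S_{uu})^2\le\frac{3\ell^2}N\le\frac{Cg^2k_0}n,\qquad\mathbb E|S_{\perp u}|^2\le\frac\ell N,\qquad\mathbb E\|S_\perp-\bar S_\perp\|_{\mathrm F}^2\le\frac1N .$$

For a fixed unit $w\perp u$, the variables $(w^\top y_t)^2$ are conditionally subexponential with scale $Cb$. Apply Bernstein's inequality for martingales, and take a union bound over a $1/4$-net with at most $9^d$ points. This gives
$$\mathbb E\|S_\perp-\bar S_\perp\|\le Cb\big(\sqrt{d/N}+d/N\big).$$
Together with the Frobenius bound, we get $\mathbb E\|S_\perp-\bar S_\perp\|\le Cg\psi$.

Markov's inequality proves the first two assertions. The identity (A.12) is deterministic, and it gives $|P_u^\perp\tilde u|\le2|S_{\perp u}|/g$. This proves the third. ∎
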